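# THE NUMBER OF OPTIMAL STRATEGIES IN A ONE-PARAMETER FAMILY OF LOT SIZE PROBLEMS WITH CONSTANT COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the production strategies needed to solve exactly every member of a family of uncapacitated lot size problems. The members share constant set-up and holding costs, and their demands are positive affine functions of one parameter. For horizons of at most $T$ periods, we show that the worst case is $T^{(1/6+o(1))\log_2T}$. The lower bound holds even if all demands increase with the parameter and stay arbitrarily close to one. We also determine the constant in the exponent when optimal strategies have at most $T^\theta$ set-ups, and show that the same constants apply to one-parameter shortest paths in planar acyclic networks.

## 1. Introduction

A firm with many similar products would like to plan all of them from a short list of production strategies. We study how short the list can be if each product must be planned optimally. The products are indexed by $\lambda\in[0,1]$, and product $\lambda$ has the lot size problem

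$$
\begin{aligned}
(P_\lambda)\qquad \text{Min }&\sum_{t=1}^T\,[s\,\delta(X_t)+hI_t]\\
\text{s.t. }&I_{t-1}+X_t-I_t=d_t(\lambda),\qquad X_t,I_t\ge0,\qquad t=1,\dots,T,\\
&I_0=0,
\end{aligned}
$$

where $X_t$ is production, $I_t$ is inventory, and $\delta(X_t)$ is one if $X_t>0$ and zero otherwise. The data are:

- $s>0$ and $h>0$, the set-up and holding costs, common to all periods and products;
- $d_t(\lambda)=\alpha_t+\beta_t\lambda$, the demand in period $t$, assumed positive on $[0,1]$.

We call such a collection a *family*. Its demands are the mixtures of two fixed patterns. A *strategy* is a set of set-up periods containing period 1, each lot covering the demand until the next set-up. A *list* for the family is a set of strategies that contains an optimal one for every $\lambda$. The length of a shortest list equals the number of linear pieces of the optimal cost as a function of $\lambda$.

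The question comes from the work of Bitran, Magnanti and Yanasse on aggregation [1, section 4]. They prove that products with proportional demands and suitably proportional costs share an optimal strategy. They also bound the error caused by sharing a strategy when proportionality is approximate. If only the demands are proportional, $T$ strategies suffice: for each number of set-ups, keep one with least holding cost. One might therefore hope that a short list also suffices for nearly proportional demands that vary in only one direction.

The same count arises in the pricing model of Kunreuther and Schrage [7], where $\lambda$ is the effect on demand of a price charged in all periods. Van den Heuvel and Wagelmans [12] based the analysis of an exact algorithm for that model on a polynomial bound for the number of pieces. Ye [14] reports that they later found a flaw in the proof. We know of no earlier superpolynomial example.

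Problem $(P_\lambda)$ is a shortest path problem [13]. For acyclic networks with $V$ nodes and affine arc costs, Gusfield [5] bounded the number of pieces by $V^{\log V+O(1)}$. (All logarithms are to base two.) Carstensen [2] and Mulmuley and Shah [8] gave examples with $V^{\Omega(\log V)}$ pieces. The work closest to ours is that of Gajjar and Radhakrishnan [3], who gave planar examples; see also the survey [9]. They obtain $q^{\lfloor\log q\rfloor}$ pieces with at most $q^{4+\log3+o(1)}$ nodes, which gives about $V^{0.032\log V}$. These results leave the constant in the exponent open. The examples also assign costs to arcs individually, whereas in a family all arc costs follow from $s$, $h$ and the demands.

Let $N(T,n)$ be the greatest length of a shortest list, over families with at most $T$ periods whose optimal strategies all have at most $n$ set-ups. We prove that, for $2\le n\le T$ and $\theta=\log n/\log T$,

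$$\log N(T,n)=\gamma(\theta)\log^2T+O(\log^{3/2}T),\tag{1.1}$$

where

$$
\gamma(\theta)=\begin{cases}\theta^2/2&\text{if }\theta\le1/2,\\ (1-\theta)(3\theta-1)/2&\text{if }1/2\le\theta\le2/3,\\ 1/6&\text{if }\theta\ge2/3.\end{cases}
$$

In section two, we show that the optimal strategies of a family lie in polynomially many planar networks. In section three, we derive an upper bound for all planar acyclic networks. In section four, we construct families with almost constant demands that match the leading term of this bound. Together these results also determine the constant for planar acyclic networks. The last section gives conclusions and open questions.

## 2. Reducing a Family to Planar Networks

A *network* is an acyclic directed graph without parallel arcs, with a source, a sink reachable from it, and arc costs affine in $\lambda$. If it has at most $V$ nodes, we label them with distinct integers in $\{1,\dots,V\}$ so that labels increase along arcs. A *path* runs from the source to the sink. A *list* for an interval is a set of paths containing a shortest path for every $\lambda$ in that interval.

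We identify the strategy $1=t_1<\dots<t_n$ with the path $(t_1,\dots,t_n,T+1)$. The cost of arc $(u,v)$ is

$$s+h\sum_{t=u}^{v-1}(t-u)d_t(\lambda).\tag{2.1}$$

Two arcs $(u,v')$ and $(u',v)$ are *nested* if $u<u'<v<v'$. Heath and Rosenberg [6] proved that a graph on linearly ordered nodes with no nested arcs, called a one-queue graph, is planar.

Multiplying all demands by $h/s$ and dividing the objective by $s$, we assume in this section that $s=h=1$.

**Lemma 2.1:** If an optimal strategy sets up in period $v>1$, then $d_v\ge T^{-2}$.

**Proof:** Let the previous set-up be $g$ periods earlier, and let $D$ be the lot produced at $v$. Removing the set-up at $v$ cannot reduce the cost, so $gD\ge1$.

If the lot covers more than one period, postponing its set-up to $v+1$ cannot reduce the cost either. Hence $gd_v\ge D-d_v$. This inequality also holds if the lot covers one period. Therefore $d_v\ge1/(g(g+1))\ge T^{-2}$. ∎

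**Proposition 2.1:** For every family, $[0,1]$ can be divided into $O(T^5)$ intervals such that, for each interval, the arcs of all strategies that are optimal somewhere in it form a planar network.

**Proof:** Put $\bar d_t=\min\{d_t,2\}$. Under either $d$ or $\bar d$, every optimal strategy sets up in each period with $d_t\ge2$. Strategies that do so have the same cost under $d$ and $\bar d$. The optimal strategies are therefore the same, and we use $\bar d$ for the rest of the proof.

Each $\bar d_t(\lambda)$ is continuous and monotone, with values in $[0,2]$. Divide $[0,1]$ into $O(T^5)$ intervals on each of which every $\bar d_t$ varies by at most $T^{-4}$. On such an interval, the cost of any strategy varies by less than $1/(2T^2)$.

Let $P$ and $P'$ be optimal at points $\lambda$ and $\lambda'$ of the same interval, and let $Z$ be the optimal cost at $\lambda'$. At $\lambda'$, the two strategies together cost less than $2Z+T^{-2}$.

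Suppose that $P$ uses $(u,v')$ and $P'$ uses $(u',v)$, with $u<u'<v<v'$. Replace these arcs by $(u,v)$ and $(u',v')$, and exchange the remainders of the paths. By (2.1), and by Lemma 2.1 applied to $P'$, the total cost at $\lambda'$ falls by

$$(u'-u)\sum_{t=v}^{v'-1}\bar d_t(\lambda')\ge T^{-2}.$$

One of the new strategies then costs less than $Z$, a contradiction. So there are no nested arcs, and the network is planar. ∎

## 3. Bounding the Number of Strategies

Define

$$\Phi(x,y)=\max\{\,bc+c^2/2:\ b,c\ge0,\ \ b+c\le y,\ \ b+2c\le x\,\}.\tag{3.1}$$

Then $\Phi(x,\theta x)=\gamma(\theta)x^2$. To see this, take $x=1$ and $b=\min\{\theta-c,1-2c\}$. The objective is $\theta c-c^2/2$ for $c\le1-\theta$, and $c-3c^2/2$ otherwise. In the three ranges of $\theta$, its maximum is at $c=\theta$, $c=1-\theta$ and $c=1/3$, respectively.

Decreasing $b$ and $c$ by $e$, but not below zero, also shows that

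$$\Phi(x+e,y+e)\le\Phi(x,y)+O(ex)\qquad\text{for }0\le e\le x.\tag{3.2}$$

### Splitting Paths

A *decomposition* of a path splits it at an interior node into a left and a right subpath, and continues in this way until only single arcs remain. The *address* of an arc is the sequence of pairs (splitting node, side) that leads to it. The next lemma is a form of Gusfield's argument [5] in which the splitting nodes may be chosen freely.

**Lemma 3.1:** Suppose that each path of a list is given a decomposition, and that $A$ distinct addresses occur in all. Then the same interval has a list of length at most $A$.

**Proof:** A prefix $\sigma$ of an address determines the end nodes $u,v$ of the subpath to which it leads. Let $A_\sigma$ be the number of addresses beginning with $\sigma$. Define $F_\sigma(\lambda)$ as the minimum of:

- the cost of arc $(u,v)$, if $\sigma$ is itself an address;
- $F_{\sigma,(w,\text{left})}+F_{\sigma,(w,\text{right})}$, for each node $w$ that follows $\sigma$ in some address.

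By induction from the longest prefixes, $F_\sigma$ is the least cost over a set of routes from $u$ to $v$. This set includes every subpath to which $\sigma$ leads in one of the decompositions.

A sum or minimum of concave piecewise linear functions has no more pieces than the functions have together. Hence $F_\sigma$ has at most $A_\sigma$ pieces. For the empty prefix, $F_\sigma$ equals the shortest path cost on the interval. One path for each of its pieces gives the required list. ∎

Split every subpath at a middle node. There are then at most $(2V+1)^{\lceil\log V\rceil}$ addresses, so a shortest list has length

$$2^{O(\log^2V)}.\tag{3.3}$$

We improve this by grouping the splits into stages. The *span* of a subpath from $u$ to $v$ is $v-u$. In the next lemma, the *size* $|Q|$ may be either the span or the number of arcs.

**Lemma 3.2:** Let $K=2^\kappa$ with $\kappa$ a positive integer, and let $a>0$. Let $Q$ be a subpath with at most $Ka$ arcs, and $S$ a set of nodes. By successive splits at nodes of $S$, we can divide $Q$ into parts so that each part $Q'$

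(i) has at most $a$ arcs or has no interior node in $S$; and

(ii) is reached after at most $\min\{\kappa,\log(|Q|/|Q'|)\}+4$ splits.

**Proof:** Cut $Q$ at all its interior nodes in $S$. Then merge two adjacent parts whenever they have at most $a$ arcs together. The result satisfies (i). Any two adjacent parts now have more than $a$ arcs together, so the number $q$ of parts is at most $2K$.

Gilbert and Moore [4] showed that, for positive weights $\pi_1,\dots,\pi_q$ with sum one, there is a binary tree with leaves $1,\dots,q$ in this order in which leaf $i$ has depth at most $\log(1/\pi_i)+2$. Give part $Q'$ the weight $\frac12(1/q+|Q'|/|Q|)$, and split according to this tree. This proves (ii). ∎

### The Bound for Planar Networks

Long subpaths will be split at sampled nodes, a device familiar from Ullman and Yannakakis [11]. Shorter ones will be split at the following separators.

**Lemma 3.3:** Let $K$ and $\ell\ge2$ be positive integers. Let $W$ be a set of nodes of a planar graph, all within undirected distance $\ell$ of one node. There is a set $S\subseteq W$ of at most $4K\ell$ nodes such that each component of the graph induced by $W\setminus S$ has at most $|W|/K$ nodes.

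**Proof:** A planar graph of radius at most $\ell$ has tree-width at most $3\ell+1$ [10]. Applying this to the ball that contains $W$, we obtain a tree decomposition of the graph induced by $W$ whose bags have at most $3\ell+2\le4\ell$ nodes.

The rest is the standard separator argument. Root the decomposition. Choose a lowest bag whose subtree contains more than $|W|/K$ remaining nodes, put that bag in $S$, and discard all nodes in its subtree. This can be repeated fewer than $K$ times. Each component outside $S$ lies either among the nodes discarded below a single child of a chosen bag, or among the nodes left at the end. In both cases it has at most $|W|/K$ nodes. ∎

**Proposition 3.1:** Consider a planar network with at most $V$ nodes, and an interval on which every shortest path has at most $n$ arcs, where $2\le n\le V$. Put $x=\log V$ and $y=\log n$. The interval has a list of length at most $2^{\Phi(x,y)+O(x^{3/2})}$. The implied constant is absolute.

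**Proof:** We may assume that $V$ is large. Let $\mathcal P$ be a shortest list. Its paths have at most $n$ arcs, and $|\mathcal P|\le2^{O(x^2)}$ by (3.3). Put

$$\kappa=\lceil\sqrt x\,\rceil,\qquad K=2^\kappa,\qquad J=\lceil y/\kappa\rceil.$$

There are node sets $S_1,\dots,S_J$ such that

(a) any $K^{j-1}$ consecutive nodes of a path in $\mathcal P$ include a member of $S_j$;

(b) any $\tau$ consecutive integers include at most $K\max\{1,\tau K^{2-j}\}$ members of $S_j$.

Indeed, put each node in $S_j$ independently with probability $\min\{1,K^{2-j}\}$. A given instance of (a) fails with probability at most $e^{-K}$. A given instance of (b) fails with probability at most $2^{-K}$, by the Chernoff bound $\Pr(Z\ge z)\le2^{-z}$ for a binomial variable $Z$ and $z\ge6\,\mathrm EZ$. There are $2^{O(x^2)}$ instances and $K\ge2^{\sqrt x}$, so some outcome satisfies all of them.

We decompose each path of $\mathcal P$ in two phases.

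*Phase I.* Each subpath $Q$ carries a pair $(j,b)$, equal to $(J,0)$ for the whole path. We maintain the conditions

$$Q\text{ has at most }K^j\text{ arcs},\qquad \operatorname{span}(Q)\le2^{x-b},\qquad b+j\kappa\le J\kappa.\tag{3.4}$$

If $b+2j\kappa\le x$, pass $Q$ to Phase II. This happens at the latest when $j=0$, because spans are at least one.

Otherwise apply Lemma 3.2 with $S=S_j$, $a=K^{j-1}$, and span as size. A part $Q'$ receives the pair $(j-1,b+\Delta)$, where

$$\Delta=\min\{\kappa,\ \log(\operatorname{span}(Q)/\operatorname{span}(Q'))\}.$$

By (a) and (i), every part has at most $K^{j-1}$ arcs. The other two conditions in (3.4) are preserved by the choice of $\Delta$.

*Phase II.* Each subpath $Q$ carries a set $U$ containing its interior nodes. On entry to this phase, $U$ is the set of all nodes. A single arc is not processed further.

Suppose that $Q$ starts at $u$ and has $\ell\ge2$ arcs. Let $W$ consist of the members of $U$ within undirected distance $\ell$ of $u$ in the network. Choose $S$ as in Lemma 3.3, by a fixed rule depending only on $(U,u,\ell)$. Apply Lemma 3.2 with $a=\ell/K$ and the number of arcs as size.

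A part with at most $\ell/K$ arcs keeps $U$. Any other part with at least two arcs has all its interior nodes in one component of $W\setminus S$, and receives that component as its new $U$. Thus every stage before the last reduces $\ell$ or $|U|$ by a factor of at least $K$, and neither ever increases. An arc passes through at most $2x/\kappa+1$ stages of this phase.

*Counting the addresses.* Give each arc of each path a *record*. The record begins with the number of arcs in the path. For each stage, it then gives the first, second and last nodes of the part containing the arc, the number of arcs in that part, and the number of splits used in the stage to reach it. There are $O(\sqrt x)$ stages, and hence $2^{O(x^{3/2})}$ possible records.

Fix a record. It determines, stage by stage, the phase, the pair $(j,b)$, and the sets $U$ and $S$. We count the addresses that have this record.

Let $(j^*,b^*)$ be the pair on entry to Phase II, and put $c=j^*\kappa$. By the stopping rule and (3.4),

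$$b^*+2c\le x,\qquad b^*+c\le y+\kappa.\tag{3.5}$$

In Phase I the quantity $x-b-j\kappa$ never decreases, since $\Delta\le\kappa$. At the start of the last stage of this phase, if there is one, the stopping rule fails and so $x-b-j\kappa<j\kappa=c+\kappa$. Hence $x-b-j\kappa\le c+\kappa$ at the start of every stage.

By (b) and (3.4), at most $2^{c+4\kappa}$ members of $S_j$ then lie between the end nodes of the current subpath. By (ii), Phase I contributes at most $b^*+4J$ splits to the address. The logarithm of the number of choices for this portion of the address is therefore at most

$$(b^*+4J)(c+4\kappa+1)=b^*c+O(x^{3/2}).\tag{3.6}$$

In Phase II, let the successive subpaths have $2^{e_1},2^{e_2},\dots$ arcs, so that $c\ge e_1\ge e_2\ge\dots\ge0$. Put $\Delta_i=\min\{\kappa,e_i-e_{i+1}\}$. Stage $i$ contributes at most $\Delta_i+4$ splits, each with at most $2^{e_i+\kappa+3}$ choices of node and side. The intervals $(e_i-\Delta_i,e_i)$ are disjoint subsets of $[0,c]$, so

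$$\sum_i\Delta_ie_i=\sum_i\left(\int_{e_i-\Delta_i}^{e_i}z\,dz+\frac{\Delta_i^2}{2}\right)\le\frac{c^2}{2}+\frac{\kappa c}{2}.$$

The logarithm of the number of choices in Phase II is thus at most

$$\sum_i(\Delta_i+4)(e_i+\kappa+3)\le c^2/2+O(x^{3/2}).\tag{3.7}$$

By (3.5) and (3.2), the sum of (3.6) and (3.7) is at most $\Phi(x,y)+O(x^{3/2})$. Summing the numbers of addresses over all records and applying Lemma 3.1 completes the proof. ∎

**Corollary 3.1:** For $2\le n\le T$, $\ \log N(T,n)\le\Phi(\log T,\log n)+O(\log^{3/2}T)$.

**Proof:** Give each network of Proposition 2.1 the costs (2.1). On its interval, its shortest paths are exactly the optimal strategies. Apply Proposition 3.1 with $V=T+1$, use (3.2), and combine the $O(T^5)$ lists. ∎

## 4. Families That Attain the Bound

We proceed in three steps. We first show that small perturbations of a constant demand can reproduce arbitrary arc costs on certain networks. We then construct a function whose minimizer displays the digits of $\lambda$. Finally, we represent this function by such a network.

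### 4.1 Perturbing a Constant Demand

**Lemma 4.1:** Let $L$ be a positive integer. Let $G$ be a network with source $1$ and sink $T+1$, in which every arc has span $L$ or $L+1$ and all paths have the same number of arcs. For every $\varepsilon\in(0,1)$ there is a family with

$$h=1,\qquad s=L(L+1)/2,\qquad \alpha_t,\beta_t>0,\qquad |d_t(\lambda)-1|\le\varepsilon,$$

whose optimal strategies at each $\lambda\in[0,1]$ are exactly the shortest paths of $G$.

**Proof:** We take $d_t=1+\xi(w_{t+1}-w_t)$, where $\xi>0$ and the $w_t$ are affine in $\lambda$. For an arc $(u,v)$ of span $g$, the cost (2.1) equals

$$Lg+\tfrac12(g-L)(g-L-1)+\xi\Big(g\,w_v-\sum_{u<t\le v}w_t\Big).$$

Apart from terms common to all strategies, a strategy $P$ therefore costs

$$\sum_{(u,v)\in P}\tfrac12(v-u-L)(v-u-L-1)+\xi\,W(P),\qquad W(P)=\sum_{(u,v)\in P}(v-u)w_v.\tag{4.1}$$

Call $P$ *regular* if all its spans are $L$ or $L+1$. The first sum in (4.1) is zero for regular strategies and at least one for all others.

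Let $f$ assign an affine cost to every pair $(u,v)$ of span $L$ or $L+1$ in $\{1,\dots,T+1\}$. We can find affine functions $w_v,\pi_v$ such that

$$(v-u)w_v+\pi_v=f(u,v)+\pi_u\tag{4.2}$$

for all these pairs. To do so, treat $v=1,2,\dots,T+1$ in order. There are at most two equations for $(w_v,\pi_v)$, and their coefficient rows $(L,1)$ and $(L+1,1)$ are independent. Summing (4.2) along a regular strategy shows that $W(P)$ differs from its $f$-cost by a quantity independent of $P$.

Let $w'$ be a solution when $f$ is the given cost on the arcs of $G$ and zero elsewhere. Let $w''$ be a solution, independent of $\lambda$, when $f$ is zero on the arcs of $G$ and one elsewhere. Put

$$w_t=w'_t+C_1\lambda t+C_2w''_t.$$

The middle term contributes

$$\tfrac12C_1\lambda\Big[(T+1)^2-1+\sum_{(u,v)\in P}(v-u)^2\Big]$$

to $W(P)$. This is the same for all paths of $G$. They have the same number of arcs and the same total span, and hence the same number of arcs of each span.

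Choose the constants in the following order.

1. Take $C_1$ so large that every $w_{t+1}-w_t$ has positive slope in $\lambda$.
2. Take $C_2$ so large that, throughout $[0,1]$, only paths of $G$ minimize $W$ among regular strategies. The minimizers are then exactly the shortest paths of $G$.
3. Take $\xi$ so small that, throughout $[0,1]$, we have $\xi|W(P)|<1/2$ for every strategy and $|d_t-1|\le\varepsilon$ for every $t$.

By (4.1), all optimal strategies are regular, and the result follows. ∎

### 4.2 Reading the Digits of the Parameter

As in [2], [8] and [3], the range of $\lambda$ will be subdivided one digit at a time, with costs on widely separated scales. The recursions in [8] and [3] use three copies of the previous construction for each new digit. Ours uses two, and lets the base grow from digit to digit. A doubling construction of path sequences, without costs that make the paths shortest, appears in [3, Theorem 6].

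Fix integers $b\ge0$ and $c\ge1$, and put

$$m=b+c,\qquad M=2^m-1,\qquad L=m2^c,\qquad R_k=2^{\min\{k,c\}}\quad(k=1,\dots,m).$$

A *digit vector* is an integer vector $r=(r_1,\dots,r_m)$ with $0\le r_k<R_k$. There are $2^{bc+c(c+1)/2}$ digit vectors. With $\omega=2^{-c-2}$, define

$$\lambda_r=\sum_{k=1}^m r_k\omega^k\in[0,1].$$

Write each $i\in\{1,\dots,M\}$ as $(2q+1)2^{k-1}$. We call $k(i)=k$ its *level* and $\sigma_i=(-1)^q$ its *sign*. For a vector $p=(p_1,\dots,p_M)$, put $p_0=0$ and

$$z_i=\sigma_i(p_i-p_{i-1}).$$

Let $p^r$ be the vector for which $z_i=r_{k(i)}$ for all $i$. The signs within a level alternate, starting with $+1$, so level $k$ contributes either $0$ or $r_k$ to each $p^r_i$. Every level below $m$ has an even number of indices. Consequently

$$0\le p^r_i<L,\qquad p^r_M=r_m.\tag{4.3}$$

**Lemma 4.2:** There are constants $\mu_i>0$ and functions $\psi_i(p_i,\lambda)$, affine in $\lambda$, such that the function

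$$E(p,\lambda)=\sum_{i=1}^M\big[\mu_iz_i^2+\psi_i(p_i,\lambda)\big]\tag{4.4}$$

has the following property. For every digit vector $r$, the unique minimizer of $E(\cdot,\lambda_r)$ on $\{0,\dots,L-1\}^M$ is $p^r$.

**Proof:** Let $i$ have level $k$, and let $1\le l<k$. The indices $i^\pm=i\pm2^{l-1}$ lie in $\{1,\dots,M\}$ and have level $l$. Define

$$B_{il}=\sigma_i\big(p_{i^+-1}\,z_{i^+}-p_{i^-}\,z_{i^-}\big),$$

$$E_k=\sum_{i:\,k(i)=k}\Big[z_i^2-2\omega^{-k}\Big(\lambda z_i-\sum_{l<k}\omega^lB_{il}\Big)\Big],\qquad E=\sum_{k=1}^m\eta^kE_k,$$

where $\eta>0$ will be small.

Fix $r$, and say that $p$ is *correct below $k$* if $z_j=r_{k(j)}$ whenever $k(j)<k$. Suppose that this holds. Apart from $i$, the indices strictly between $i^-$ and $i^+$ form pairs $i\pm e$ with $0<e<2^{l-1}$. The two members of a pair have the same level, which is less than $l$, and opposite signs. Their contributions cancel, so

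$$p_{i^+-1}-p_{i^-}=\sigma_iz_i.$$

Since $z_{i^+}=z_{i^-}=r_l$, we obtain $B_{il}=r_lz_i$. Therefore

$$E_k(p,\lambda_r)=\sum_{i:\,k(i)=k}(z_i^2-2\rho_kz_i),\qquad\text{where }\rho_k=\sum_{l\ge k}r_l\omega^{l-k}.\tag{4.5}$$

We have $0\le\rho_k-r_k\le2^c\omega/(1-\omega)<1/2$. Each term of (4.5) thus has the unique integer minimizer $z_i=r_k$.

Now let $p\ne p^r$, and let $k$ be the lowest level at which some $z_i$ differs from $r_k$. By (4.5), the vectors $p$ and $p^r$ give the same values of $E_1,\dots,E_{k-1}$ at $\lambda_r$, and $p$ gives a strictly larger value of $E_k$. Hence $E(p,\lambda_r)>E(p^r,\lambda_r)$ for all small $\eta$. There are finitely many pairs $(p,r)$, so every sufficiently small $\eta$ serves for all of them.

It remains to obtain the form (4.4). Regard $E$ as a polynomial in $p_0,\dots,p_M$. The only products of distinct variables are the $p_{i-1}p_i$. Such a product arises from $z_i^2$ in $E_{k(i)}$, and from the terms $B$ at higher levels. Its coefficient is independent of $\lambda$ and equals $-2\eta^{k(i)}+O(\eta^{k(i)+1})$ as $\eta\to0$.

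Call this coefficient $-2\mu_i$. Then $\mu_i>0$ for small $\eta$, and $E-\sum_i\mu_iz_i^2$ is a sum of functions of single variables, each affine in $\lambda$. Setting $p_0=0$ gives (4.4). ∎

### 4.3 The Worst Case Families

**Proposition 4.1:** Let $b\ge0$ and $c\ge1$ be integers, $m=b+c$, and $\varepsilon\in(0,1)$. There is a family with $\alpha_t,\beta_t>0$ and $|d_t(\lambda)-1|\le\varepsilon$ such that

- the horizon is at most $(m+1)^2\,2^{b+2c}$;
- every optimal strategy has at most $(m+1)2^{b+c}$ set-ups;
- every list has length at least $2^{bc+c^2/2}$.

**Proof:** We build a layered network $G$. The nodes of a layer have *heights* $0,\dots,L-1$, except that the first and last layers contain only height $0$. A *step* leads from one layer to the next.

The steps form consecutive blocks $1,\dots,M+1$. Block $i\le M$ has $R_{k(i)}-1$ steps. Block $M+1$ has $R_m-1$ steps, and we put $\sigma_{M+1}=-1$, $\mu_{M+1}=0$ and $\psi_{M+1}=0$.

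In step $q$ of block $i$, a node of height $p$ has the following arcs, whenever their heads exist:

- a *flat* arc to height $p$, of cost $0$;
- a *shift* arc to height $p+\sigma_i$, of cost $(2q-1)\mu_i$.

In the last step of block $i$, we add $\psi_i(p',\lambda)$ to the cost of every arc entering height $p'$.

Suppose that a path ends block $i$ at height $p_i$, for $i=1,\dots,M$. It uses $z_i$ shift arcs in block $i$. Apart from $\psi_i$, these cost at least

$$\mu_i\big(1+3+\dots+(2z_i-1)\big)=\mu_iz_i^2,$$

with equality if the shifts come first. So the path costs at least $E(p,\lambda)$.

By (4.3) and $r_k\le R_k-1$, some path has heights $p^r$ and costs exactly $E(p^r,\lambda)$. By Lemma 4.2, every shortest path at $\lambda_r$ has heights $p^r$. Different digit vectors therefore require different paths.

There are $2^{m-k}$ indices of level $k$, and $R_k\le2^k$. Hence the number of arcs in every path is

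$$\ell=\sum_{k=1}^m2^{m-k}(R_k-1)+R_m-1\le(m+1)2^m.$$

We now assign periods to the nodes. Height $p$ in layer $e$ becomes period $\tau_e+p$. Here $\tau_0=1$, and $\tau_e-\tau_{e-1}$ is $L$ in a block of positive sign and $L+1$ in a block of negative sign. Distinct nodes receive distinct periods, and every arc has span $L$ or $L+1$. The sink is $T+1$, where

$$T\le(L+1)\ell\le(m+1)^2\,2^{b+2c}.$$

Lemma 4.1 now gives the family. ∎

**Proposition 4.2:** For $2\le n\le T$ and $\theta=\log n/\log T$,

$$\log N(T,n)=\gamma(\theta)\log^2T+O(\log^{3/2}T).$$

In particular, $N(T,T)=T^{(1/6+o(1))\log T}$. For any $\varepsilon\in(0,1)$, both statements remain true if we admit only families with $\alpha_t,\beta_t>0$ and $|d_t(\lambda)-1|\le\varepsilon$.

**Proof:** Corollary 3.1 gives the upper bound. For the lower bound, put $x=\log T$ and $y=\log n$, and let $(b_0,c_0)$ attain the maximum in (3.1). Take

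$$b=\lfloor b_0\rfloor,\qquad c=\lfloor c_0-\log(x+1)\rfloor.$$

If $c<1$, then $\Phi(x,y)=O(x\log(x+1))$ and there is nothing to prove. Otherwise $m\le x$, so the family of Proposition 4.1 has at most $T$ periods and at most $n$ set-ups in each optimal strategy. The logarithm of the length of any of its lists is at least

$$bc+c^2/2\ge\Phi(x,y)-O(x\log(x+1)).\qquad∎$$

**Corollary 4.1:** Let $2\le n\le V$ and $\theta=\log n/\log V$. Consider planar acyclic networks with at most $V$ nodes whose shortest paths have at most $n$ arcs. The largest number of linear pieces of the shortest path cost is

$$2^{\gamma(\theta)\log^2V+O(\log^{3/2}V)}.$$

With no restriction on the number of arcs in a shortest path, it is $V^{(1/6+o(1))\log V}$.

**Proof:** Proposition 3.1 gives the upper bound. The spans of two nested arcs differ by at least two, so the network $G$ of Proposition 4.1 has no nested arcs and is planar. It has at most $T+1$ nodes. The choice of parameters in Proposition 4.2, with $T=V-1$, and inequality (3.2) give the lower bound. ∎

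## 5. Conclusions and Topics for Further Research

With constant costs, at most $T$ strategies serve any group of products whose demands are exactly proportional. We have shown that an arbitrarily small departure from proportionality, in a single direction, can raise this number to $T^{(1/6+o(1))\log T}$, and that the constant $1/6$ is exact. The examples that attain it have about $T^{2/3}$ production cycles of about $T^{1/3}$ periods each. Thus the exact aggregation result of [1] has no extension to nearly proportional products with lists of polynomial length.

Since $\alpha_t$ and $\beta_t$ are positive in our examples, they also apply to the constant price model of [7] and [12]. The optimal cost in that model can have superpolynomially many pieces, even when set-up and holding costs are constant. This does not exclude a polynomial pricing algorithm that avoids enumerating the pieces.

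Our results concern exact optimality. The strategies in the examples have nearly equal costs, as the error bounds of [1] require, and the demands are specified with high precision. It would be useful to know the worst case as a function of that precision. We also leave open the constant for families with two or more parameters, and the true order of the error term in (1.1).
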